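\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cercle}{\mathbb S^1}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title[Minimal penalty for censored circular data]{A universal minimal penalty for density estimation from censored circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the penalty that selects a least-squares estimator of a censored circular density should depend on the censoring. If almost every direction can be observed, the minimal penalty for dimension $D$ is $D/(2\pi n)$, whatever the bounded density and the censoring law. If there are blind arcs, $1/(2\pi)$ becomes the mean of the density under the equilibrium measure of the visible set. Under a moment condition, twice the minimal penalty is asymptotically optimal for the loss attached to the contrast. When the observation probability is bounded below, we obtain an adaptive minimax estimator with no constant to calibrate. We also find the limit law of the selected dimension in the critical window around the minimal penalty.
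\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Angles and times of day are often recorded by instruments that watch only part of the circle. Jammalamadaka \& Mangalam (2009) modelled this by a random arc outside which the variable is not seen. In this setting Conanec (2025) estimated the density $f$ by a quotient. Conanec, Lacour \& Pham Ngoc (2025), CLP below, then reached the minimax rate with a least-squares estimator on the trigonometric space of dimension $D_m=2m+1$. They assume that the probability $\sigma(x)$ of watching the direction $x$ is bounded below, and they select $m$ with the penalty
\begin{equation}\label{clp}
\kappa\,\|\hat G_m^{-1}\|_{op}\,\frac{D_m}{2\pi n},
\end{equation}
where $\hat G_m$ is a Gram matrix built from the arcs. The factor $\|\hat G_m^{-1}\|_{op}\ge1$ grows with the censoring. Their theorem covers $\kappa>32$, and their simulations calibrate $\kappa$ by the slope heuristics.

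The slope heuristics of Birg\'e \& Massart (2007) says that the selected dimension explodes below a \emph{minimal penalty}, and that twice this penalty is optimal. It has been proved for uncensored density estimation (Lerasle (2012)). It has also been proved for heteroscedastic regression on histograms and strongly localized bases, when the shape of the penalty is known (Arlot \& Massart (2009), Navarro \& Saumard (2017)). That shape is in general not a function of the dimension (Arlot (2010)). See Arlot (2019) for a survey. Contrasts of the CLP type also appear in survival analysis (Reynaud-Bouret (2006)), but we know of no identification of the minimal penalty for a censored density.

Our question is whether the penalty has to depend on the censoring at all. We prove that, under a mild condition on the set of visible directions, the minimal penalty is
\[
\kappa_*\frac{D_m}{n},\qquad \kappa_*=\int f\dd\mu,
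\]
where $\mu$ is the equilibrium measure of the closure of that set. So the penalty depends on which directions can be seen, but not on how often they are seen. If $\sigma>0$ almost everywhere, then $\kappa_*=1/(2\pi)$, as for complete data. Under the assumptions of CLP, the explicit penalty $D_m/(\pi n)$ gives an oracle inequality with leading constant arbitrarily close to one for the $\sigma$-weighted risk. In the same setting, the censoring is absent even from the limit law of the selected dimension at the minimal penalty, unless the largest model has dimension of order $n$.

The link with potential theory is the Christoffel--Darboux kernel of the empirical version of $\sigma$. For a fixed weight, the asymptotics of this kernel are classical (M\'at\'e, Nevai \& Totik (1991), Totik (2000), Simon (2009)). Here the weight is random and may vanish, the degree goes up to $n/2$, and the kernel is evaluated at the data. The last point matters: we construct a censoring law for which no minimal constant exists.

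Section~\ref{s:model} sets up the model. Section~\ref{s:min} identifies the minimal penalty, and Section~\ref{s:opt} treats the optimal penalty and the critical window. Three censoring schemes are worked out in Section~\ref{s:ex}. Section~\ref{s:proofs} contains the proofs.

\section{Definition of the model}\label{s:model}

\subsection{Observations and estimators}

Let $X$ have a bounded density $f$ on $\cercle=\mathbb R/2\pi\mathbb Z$. Let $W=[L,U]$ be an independent random arc, run anticlockwise, with $L\ne U$ a.s. For $n\ge4$ independent copies we observe the window $W_i$, the indicator $\Delta_i=\one_{\{X_i\in W_i\}}$, and $X_i$ when $\Delta_i=1$. Put
\[
\sigma(x)=\Pb(x\in W),\quad \hat\sigma=\frac1n\sum_{i=1}^n\one_{W_i},\quad
\|t\|_{2,\sigma}^2=\int t^2\sigma,\quad \|t\|_{n,\sigma}^2=\int t^2\hat\sigma .
\]
Let $S_m$ be the space of real trigonometric polynomials of degree at most $m$, and $f_m$ the $\mathbb L^2(\cercle)$-projection of $f$ on $S_m$. Windows have positive length, so $\|\cdot\|_{n,\sigma}$ is a norm on $S_m$. The estimator $\mathring f_m$ of CLP minimizes over $S_m$ the contrast
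\[
\zeta(t)=\|t\|_{n,\sigma}^2-\frac2n\sum_{i=1}^n\Delta_it(X_i),
\]
and its truncated version is $\tilde f_m=\mathring f_m\one_{\{\|\mathring f_m\|_2\le n\}}$. The loss attached to the contrast is $\ell_m=\|\mathring f_m-f\|_{n,\sigma}^2$.

For $\kappa\ge0$, let $\hat m(\kappa)$ be the smallest minimizer of
\[
\zeta(\mathring f_m)+\kappa\frac{D_m}{n},\qquad 1\le m\le M .
\]
Except in Theorem~\ref{t:crit}, we take $M=\lfloor n/2\rfloor-1$, as CLP do. The map $\kappa\mapsto\hat m(\kappa)$ is nonincreasing. Its \emph{dimension jump} is located at
\[
\hat\kappa=\inf\{\kappa\ge0:\hat m(\kappa)\le M/2\}.
\]

\subsection{The visible set}

Let $\V$ be the union of the open arcs $J$ such that $\Pb(J\subset W)>0$. We call it the \emph{visible set}. It is open and nonempty, and it differs from $\{\sigma>0\}$ only at atoms of $L$ or $U$. Hence, almost surely, $\hat\sigma=0$ almost everywhere outside $\V$.

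The logarithmic energy of a probability measure $\varrho$ on $\cercle$ is
\begin{equation}\label{energy}
I(\varrho)=\iint\log\frac1{|e^{ix}-e^{iy}|}\dd\varrho(x)\dd\varrho(y)
=\sum_{k\ge1}\frac1k\Big|\int e^{ikx}\dd\varrho(x)\Big|^2 .
\end{equation}
On a compact set $E$ with nonempty interior, $I$ has a unique minimizer $\mu_E$, the equilibrium measure (Ransford (1995), Chapter 3). It has finite energy and therefore no atoms. We set
\[
\mu=\mu_{\overline\V},\qquad \kappa_*=\int f\dd\mu .
\]
For $x$ inside $W$, let $\omega_W(x)=(|[L,x]|\,|[x,U]|)^{-1/2}$, where $|\cdot|$ is arc length. Let $Y$ be a point which, given $W$, has the arcsine density $\omega_W/\pi$ on $W$. We use three assumptions, of which the first is that of CLP.

\smallskip
\noindent\textit{Assumption} (A): $\sigma\ge\sigma_0$ for some $\sigma_0>0$.

\noindent\textit{Assumption} (B): $\mu(\V)=1$.

\noindent\textit{Assumption} (C): $\E[1/\sigma(Y)]<\infty$.
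\smallskip

Assumption (B) holds if $\sigma>0$ almost everywhere, since $\mu$ is then uniform by \eqref{energy}. It also holds if $\V$ has a countable boundary, for instance if $\V$ is a finite union of arcs. Thus (A) implies both (B) and (C). Under (B), $\mu$ is absolutely continuous (Lemma~\ref{l:B}), so $\kappa_*$ does not depend on the version of $f$.

\section{Minimal penalty}\label{s:min}

\begin{theorem}\label{t:min}
Suppose (B). The following limits hold in probability.
\begin{enumerate}
\item If $\kappa<\kappa_*$, then $\hat m(\kappa)/M\to1$ and $\ell_{\hat m(\kappa)}\ge\kappa_*-o_P(1)$.
\item If $\kappa>\kappa_*$, then $\hat m(\kappa)/M\to0$.
\end{enumerate}
Hence $\hat\kappa\to\kappa_*$. In particular, if $\sigma>0$ almost everywhere, then $\hat\kappa\to1/(2\pi)$ for every bounded density $f$.
\end{theorem}

See Section~\ref{p:min} for the proof. Nothing is assumed about how fast $\sigma$ may approach zero. Informally, when there is no blind arc, the variance of $\mathring f_m(x)$ is about $D_mf(x)/(2\pi n\sigma(x))$. The contrast integrates it against $\sigma$, and the censoring cancels.

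Some condition such as (B) is needed.

\begin{proposition}\label{t:counter}
Let $f=1/(2\pi)$. There is a censoring law for which $\Pb(\hat\kappa<\frac1{4\pi})\ge0.8$ for infinitely many $n$, and $\Pb(\hat\kappa>\frac1{3\pi})\ge0.8$ for infinitely many $n$.
\end{proposition}

The construction is in Section~\ref{p:counter}. It uses many tiny windows, which absorb most of the dimension of $S_M$ although they catch no observation.

\section{Optimal penalty and critical window}\label{s:opt}

\subsection{Oracle inequality without Assumption (A)}

\begin{theorem}\label{t:opt}
Suppose (B), (C) and $\kappa_*>0$. Let $\kappa_n$ be nonnegative random variables converging in probability to $(1+\theta)\kappa_*$, where $\theta>0$. Then, for every $\varepsilon>0$,
\[
\ell_{\hat m(\kappa_n)}\le\big(\max(\theta,1/\theta)+\varepsilon\big)\min_{1\le m\le M}\ell_m+O_P(1/n).
\]
If (A) holds and $\inf_{t\in S_m}\|f-t\|_{2,\sigma}^2\sim cm^{-2\beta}$ for some $c,\beta>0$, then in probability
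\begin{equation}\label{ratio}
\frac{\ell_{\hat m(\kappa_n)}}{\min_m\ell_m}\longrightarrow
\frac{\theta^{2\beta/(2\beta+1)}+2\beta\,\theta^{-1/(2\beta+1)}}{2\beta+1}.
\end{equation}
\end{theorem}

This is proved in Section~\ref{p:opt}. By Theorem~\ref{t:min}, the data-driven choice $\kappa_n=2\hat\kappa$ has $\theta=1$, hence leading constant $1+\varepsilon$. If $\sigma>0$ almost everywhere, so does $\kappa_n=1/\pi$. The limit \eqref{ratio} exceeds one for every $\theta\neq1$, so no other constant is optimal. We do not know the weakest condition that can replace (C).

\subsection{An adaptive estimator with no calibration}

Under (A) there is a nonasymptotic version in expectation. Put
\[
R_m=\inf_{t\in S_m}\|f-t\|_{2,\sigma}^2+\frac{D_m}{2\pi n}.
\]

\begin{theorem}\label{t:A}
Suppose (A), and let $\hat m=\hat m(1/\pi)$. For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\sigma_0,\|f\|_\infty)$ such that
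\begin{align*}
\E\|\tilde f_{\hat m}-f\|_{2,\sigma}^2&\le(1+\varepsilon)\min_{1\le m\le M}R_m+\frac Cn,\\
\E\|\tilde f_m-f\|_{2,\sigma}^2&\ge(1-\varepsilon)R_m-\frac Cn\qquad(1\le m\le M).
\end{align*}
\end{theorem}

The proof is in Section~\ref{p:A}. Together, the two bounds compare $\tilde f_{\hat m}$ with the best fixed $\tilde f_m$, with a leading constant arbitrarily close to one. The penalty \eqref{clp} with $\kappa>32$ is more than $16\|\hat G_m^{-1}\|_{op}$ times the one used here.

For the unweighted MISE we get
\[
\E\|\tilde f_{\hat m}-f\|_2^2\le\frac{1+\varepsilon}{\sigma_0}
\min_{1\le m\le M}\Big(\|f-f_m\|_2^2+\frac{D_m}{2\pi n}\Big)+\frac Cn .
\]
Thus $\tilde f_{\hat m}$ attains the rate $n^{-2\beta/(2\beta+1)}$ for bounded densities of Sobolev smoothness $\beta$. CLP proved this rate minimax for $\beta\ge1/2$. For the unweighted MISE we claim the leading constant one only when $\sigma$ is constant.

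\subsection{The critical window}

We now describe the jump at its own scale, which is $M^{-1/2}$. Let
\[
s^2=\int\frac f\sigma-\E\Big(\int_W\frac f\sigma\Big)^2 .
\]

\begin{theorem}\label{t:crit}
Suppose (A). Let $M\to\infty$ with $D_M\le n$ and $D_M/n\to\tau\in[0,1]$. Assume that $n\|f-f_{\lfloor uM\rfloor}\|_2^2=o(\sqrt M)$ for every $u>0$. For $\lambda\in\mathbb R$, put
\[
\kappa_n=\frac1{2\pi}+\lambda\frac{\|f\|_2}{\sqrt{\pi D_M}},\qquad
\gamma^2=\frac{\tau s^2}{4\pi\|f\|_2^2}.
\]
Then, in distribution,
\[
\frac{\hat m(\kappa_n)}{M}\longrightarrow
\argmax_{0\le u\le1}\big\{\mathbb B(u)+(\gamma\mathcal N-\lambda)u\big\},
\]
where $\mathbb B$ is a standard Brownian motion and $\mathcal N$ is an independent standard normal variable.
\end{theorem}

See Section~\ref{p:crit} for the proof. For Sobolev smoothness $\beta$, the bias condition holds if $M^{2\beta+1/2}/n\to\infty$.

When $M=o(n)$, the limit does not involve the censoring. At the minimal penalty $\lambda=0$ it is then L\'evy's arcsine law, which does not involve $f$ either. Random walks and arcsine laws were brought into parametric order selection by Woodroofe (1982). When $M$ is of order $n$, the censoring enters through the single number $s^2$.

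\section{Examples}\label{s:ex}

We write $h(x)=\E[\omega_W(x)\mid x\in W]$. By Fubini's theorem, $\E[1/\sigma(Y)]=\pi^{-1}\int_\V h$, so (C) says that $h$ is integrable.

\emph{A rotating window.} Let $L$ be uniform and $|W|=2\pi p$, as in the last experiment of CLP. Then $\sigma\equiv p$, and Theorem~\ref{t:A} is a sharp oracle inequality for the MISE itself. The optimal penalty is $D_m/(\pi n)$ for every $p\in(0,1)$.

\emph{A blind direction.} Let $L<U$ be the order statistics of two independent uniform points of $[0,2\pi)$. Then $\sigma(x)=x(2\pi-x)/(2\pi^2)$, so (A) fails and even $\int1/\sigma=\infty$. But (B) holds, and $h(x)=4/\sqrt{x(2\pi-x)}$ is integrable. The penalty $D_m/(\pi n)$ is still optimal.

\emph{A blind arc.} Let $\V=(-a,a)$ with $a<\pi$. The classical formula for the equilibrium measure of an arc gives
\[
\kappa_*=\frac1{2\pi}\int_{-a}^a\frac{f(x)\cos(x/2)}{\sqrt{\sin^2(a/2)-\sin^2(x/2)}}\dd x
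\]
for every censoring law with this visible set. If $|W|=\alpha<2a$ and $L$ is uniform on $[-a,a-\alpha]$, then $h(x)=O((a-|x|)^{-1/2})$, so (C) holds. Ignoring the blind arc can be fatal. If $f>1/\pi$ on $\V$, then $\kappa_*>1/\pi$, and the penalty $D_m/(\pi n)$ selects a dimension equivalent to $n$.

\section{Proofs}\label{s:proofs}

\subsection{Notation}

We write $w=\hat\sigma$ and $F=\|f\|_\infty$. The subscript $W$ denotes conditioning on all the windows. Terms $O_P$ and $o_P$ are uniform in $1\le m\le M$.

Let $\psi_1,\psi_2,\dots$ be the Gram--Schmidt orthonormalization of the trigonometric basis in $\mathbb L^2(w)$. Let $\Pi_m$ be the orthogonal projection of $\mathbb L^2(w)$ on $S_m$. Put
\[
K_m(x)=\sum_{j\le D_m}\psi_j(x)^2=\sup_{t\in S_m\setminus\{0\}}\frac{t(x)^2}{\|t\|_{n,\sigma}^2},
\qquad \eta_m=\frac{K_mw}{D_m}.
\]
Then $\eta_m$ is a probability density. For a Borel set $\Omega$, define
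\[
\hat v_m(\Omega)=\frac1n\sum_i\Delta_i\one_\Omega(X_i)K_m(X_i),
\quad\text{so that}\quad \E_W\hat v_m(\Omega)=D_m\int_\Omega f\eta_m .
\]
We abbreviate $\hat v_m=\hat v_m(\cercle)$.

Let $\Psi=(\psi_j)_{j\le D_M}$, $a_i=\int_{W_i}\Psi f$, $Z_i=\Delta_i\Psi(X_i)-a_i$ and $\bar Z_k=Z_1+\dots+Z_k$. Given the windows, the $Z_i$ are independent and centred. Let $\Sigma_i$ be their covariance matrices and $\Sigma=n^{-1}\sum_i\Sigma_i$. For $t=\langle b,\Psi\rangle$ we have $\langle b,\Sigma_ib\rangle\le F\int_{W_i}t^2$. Bessel's inequality for $f\one_{W_i}/w$ gives $|a_i|^2\le\int_{W_i}f^2/w$. Averaging over $i$,
\begin{equation}\label{basic}
\|\Sigma\|_{op}\le F,\qquad \frac1n\sum_i|a_i|^2\le\|f\|_2^2\le F .
\end{equation}
Let $P_m$ be the projection on the first $D_m$ coordinates, and let $\bar a=n^{-1}\sum_ia_i$ be the coefficient vector of $\Pi_Mf$. Set
\[
B_m=n\|f-\Pi_mf\|_{n,\sigma}^2,\qquad T_m=\frac1n|P_m\bar Z_n|^2,\qquad
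N_m=\langle\bar a-P_m\bar a,\bar Z_n\rangle .
\]
The sequence $B_m$ is nonincreasing, $T_m$ is nondecreasing, and $B_m\le n\|f-f_m\|_2^2$. The coefficient vector of $\mathring f_m$ is $P_m(\bar a+\bar Z_n/n)$, and $\zeta(\mathring f_m)$ is minus its squared norm. Therefore $n\ell_m=B_m+T_m$, and $\hat m(\kappa)$ minimizes
\begin{equation}\label{crit}
\mathrm{cr}(m)=B_m+2N_m-T_m+\kappa D_m .
\end{equation}
Finally, we split $T_m=T_m^d+T_m^o$, where
\[
T_m^d=\frac1n\sum_i|P_mZ_i|^2,\qquad T_m^o=\frac1n\sum_{i\ne j}\langle Z_i,P_mZ_j\rangle .
\]

\subsection{Lemmas on the stochastic terms}

The first lemma is a weighted form of the Rademacher--Menshov inequality.

\begin{lemma}\label{l:chain}
Let $p\in\{2,4\}$ and let $(g_m)_{m\le M}$ be nonnegative and monotone. Suppose that random variables $\xi_m$ satisfy $\|\xi_m\|_p^2\le g_m$ and $\|\xi_m-\xi_{m'}\|_p^2\le|g_m-g_{m'}|$. Then, for an absolute constant $C$,
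\[
\Big\|\max_m\frac{|\xi_m|}{(g_m+D_m)^{3/4}}\Big\|_p\le C,\qquad
\Big\|\max_m\frac{|\xi_m|}{(g_m+1)^{3/4}}\Big\|_p\le C\log(2M).
\]
\end{lemma}

\begin{proof}
The set $\{m:2^k\le g_m+D_m<2^{k+1}\}$ has at most $2^k$ elements $m_0<m_1<\cdots$. By the binary expansion of $j$, the difference $\xi_{m_j}-\xi_{m_0}$ is a sum of increments over dyadic intervals of indices, with at most one from each of $k$ levels. Within a level, the absolute increments of $g$ sum to at most $2^{k+1}$. As $p\ge2$, the largest increment of $\xi$ at that level has $\mathbb L^p$-norm at most $2^{(k+1)/2}$. Hence $\|\max_j|\xi_{m_j}|\|_p\le(k+1)2^{(k+1)/2}$. Divide by $2^{3k/4}$ and sum over $k$. For the second bound, group by $g_m+1$ and use $\lceil\log_2M\rceil$ levels.
\end{proof}

\begin{lemma}\label{l:all}
For every $\varepsilon>0$, uniformly over all censoring laws,
\begin{gather}
\big|\sqrt{T_m^d}-\sqrt{\hat v_m}\big|\le\sqrt F,\qquad |T_m^o|\le\varepsilon D_m+O_P(1),\label{e:T}\\
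|N_m|\le\varepsilon(B_m+D_m)+O_P(1),\label{e:N1}\\
2|N_m|\le B_m-B_M+O_P(\log^4(2M)).\label{e:N2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from the triangle inequality and \eqref{basic}. If $P$ is a coordinate projection of rank $d$, then
\[
\E_W\Big(\frac1n\sum_{i\ne j}\langle Z_i,PZ_j\rangle\Big)^2
=\frac2{n^2}\sum_{i\ne j}\tr(P\Sigma_iP\Sigma_j)\le2\tr\big((P\Sigma P)^2\big)\le2F^2d .
\]
Also $N_M=0$ and $\E_W(N_m-N_{m'})^2\le F|B_m-B_{m'}|$. Apply Lemma~\ref{l:chain} conditionally with $p=2$, to $T_m^o$ with $g_m=2F^2D_m$ and to $N_m$ with $g_m=F(B_m-B_M)$. Conclude with
\begin{equation}\label{young}
\Gamma r^{3/4}\le\varepsilon r+\varepsilon^{-3}\Gamma^4\qquad(\Gamma,r\ge0).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{l:four}
Suppose $w\ge\sigma_0/2$ and $D_M\le n$. Put $\bar T_m=T_m-\E_WT_m$. With $C=C(\sigma_0,F)$, we have $K_m\le D_m/(\pi\sigma_0)$, $\|\Sigma_i\|_{op}\le C$, $|Z_i|^2\le CD_M$, and
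\begin{equation}\label{e:four}
\begin{gathered}
\E_W\langle b,\bar Z_k\rangle^4\le Cn^2|b|^4\qquad(b\in\mathbb R^{D_M},\ k\le n),\\
\E_W\bar T_m^4\le CD_m^2,\qquad \E_W(\bar T_m-\bar T_{m'})^4\le C(m-m')^2 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The first three bounds follow from $t(x)^2\le D_m\|t\|_2^2/(2\pi)$ on $S_m$ and from $\|t\|_2^2\le2\|t\|_{n,\sigma}^2/\sigma_0$.

Independent centred vectors satisfy $\E|\sum V_i|^4\le3(\sum\E|V_i|^2)^2+\sum\E|V_i|^4$. Since $|Z_i|^2\le Cn$, this gives the first line of \eqref{e:four}. For a coordinate projection $P$ of rank $d\ge1$, we have $\E_W|PZ_i|^2\le Cd$ and $\E_W|PZ_i|^4\le Cnd$. So it also gives $\E_W|P\bar Z_k|^4\le Cn^2d^2$. Now
\[
\frac1n|P\bar Z_n|^2=\frac1n\sum_i|PZ_i|^2+\sum_k\delta_k,\qquad
\delta_k=\frac2n\langle Z_k,P\bar Z_{k-1}\rangle .
\]
The independent terms $|PZ_i|^2/n$ are bounded by $C$, and their second moments sum to at most $Cd$. Their centred sum thus has fourth moment at most $Cd^2$.

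The $\delta_k$ are martingale differences. Writing $\E_{k-1}$ for conditioning on the windows and $Z_1,\dots,Z_{k-1}$,
\[
\E_{k-1}\delta_k^2\le Cn^{-2}|P\bar Z_{k-1}|^2,\qquad
\E_{k-1}\delta_k^4\le Cn^{-3}|P\bar Z_{k-1}|^4 .
\]
Rosenthal's inequality for martingales (Hall \& Heyde (1980), Theorem 2.12) gives
\[
\E_W\Big(\sum_k\delta_k\Big)^4\le C\,\E_W\Big(\sum_k\E_{k-1}\delta_k^2\Big)^2+C\sum_k\E_W\delta_k^4\le Cd^2 .
\]
Take $P=P_m$, and then $P=P_m-P_{m'}$ with $m'<m$.
\end{proof}

\subsection{Lemmas on $K_m$}

\begin{lemma}\label{l:arc}
There is an absolute constant $C_0$ such that, for every arc $J$, every $x$ inside $J$ and every $t\in S_m$,
\[
t(x)^2\le C_0D_m\,\omega_J(x)\int_Jt^2 .
\]
Consequently $\E\sup_m\eta_m(x)\le C_0h(x)$ for almost every $x\in\V$.
\end{lemma}

\begin{proof}
Shortening $J$ to length at most $\pi/4$ on each side of $x$ multiplies $\omega_J(x)$ by at most $8$. After a rotation we may therefore take $J=[-a,a]$ with $a\le\pi/4$.

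Put $z=\sin(y/2)/\sin(a/2)$. The even and odd parts of $t(y)$ are $p(z)$ and $\cos(y/2)q(z)$, where $p$ and $q$ are polynomials of degree at most $2m$. These parts are orthogonal on $J$, so
\[
\int_Jt^2\ge c\sin(a/2)\int_{-1}^1(p^2+q^2)\dd z
\]
for an absolute $c>0$. By Bernstein's inequality, the squares of the orthonormal Legendre polynomials are at most $C(1-z^2)^{-1/2}$ (Szeg\H o (1975), Theorem 7.3.3). Thus $p(z)^2\le CD_m(1-z^2)^{-1/2}\int_{-1}^1p^2$, and likewise for $q$. The first claim follows from
\[
\sin^2(a/2)(1-z^2)=\sin\frac{a-y}2\,\sin\frac{a+y}2 .
\]

For the second claim, let $x$ be an atom of neither $L$ nor $U$, and let $\mathcal I=\{i:x\in W_i\}$. If $\mathcal I$ is empty, then $\eta_m(x)=0$. Otherwise, the first claim gives $n\|t\|_{n,\sigma}^2\ge t(x)^2\sum_{i\in\mathcal I}(C_0D_m\omega_{W_i}(x))^{-1}$. Hence
\[
\eta_m(x)\le\frac{C_0|\mathcal I|}{\sum_{i\in\mathcal I}1/\omega_{W_i}(x)}
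\le\frac{C_0}{|\mathcal I|}\sum_{i\in\mathcal I}\omega_{W_i}(x).
\]
Given $\mathcal I$, the right side has mean $C_0h(x)$.
\end{proof}

The next lemma is deterministic. Its proof is the usual large deviation argument for log-gases (Ben Arous \& Guionnet (1997), Johansson (1998)).

\begin{lemma}\label{l:weak}
Let $E$ be compact with nonempty interior. Consider a sequence of weights $0\le w\le\one_E$ a.e., and of degrees $m\to\infty$. Suppose that for every $\delta>0$ there are probability densities $\varrho$ along the sequence with $\varrho\le e^{o(m)}w$ and $\limsup I(\varrho)\le I(\mu_E)+\delta$. Then $\eta_m(x)\dd x\to\mu_E$ weakly.
\end{lemma}

\begin{proof}
Write $D=D_m$. Expanding the determinant shows that $\det(\psi_j(x_k))^2\prod_kw(x_k)/D!$ is a probability density on $E^D$ whose marginals are $\eta_m$. By Vandermonde's formula it equals
\[
\mathcal Z^{-1}\mathcal D(x)\prod_kw(x_k),\qquad \mathcal D(x)=\prod_{j\ne k}|e^{ix_j}-e^{ix_k}|,
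\]
for a normalizing constant $\mathcal Z$. Jensen's inequality under $\varrho^{\otimes D}$ gives $\log\mathcal Z\ge-D^2I(\varrho)-o(D^2)$.

Fix a continuous function $\phi$ and $\varepsilon>0$. Let $\mathcal F$ be the weakly compact set of probability measures $\nu$ on $E$ with $|\int\phi\dd(\nu-\mu_E)|\ge\varepsilon$. Let $I_r$ be the energy whose kernel is truncated above at $r$. The functionals $I_r$ are continuous and increase to $I$, and $I>I(\mu_E)$ on $\mathcal F$. By compactness there are $r$ and $\delta>0$ with $I_r\ge I(\mu_E)+2\delta$ on $\mathcal F$.

If the empirical measure of $x_1,\dots,x_D$ lies in $\mathcal F$, then $\log\mathcal D(x)\le-D^2(I(\mu_E)+2\delta)+rD$. This event therefore has probability at most $e^{-\delta D^2+o(D^2)}$. Since $\int\phi\eta_m$ is the mean of $D^{-1}\sum_k\phi(x_k)$, we get $\limsup|\int\phi\eta_m-\int\phi\dd\mu_E|\le\varepsilon$.
\end{proof}

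Below, $\Omega\Subset\V$ means that $\Omega$ is open and $\overline\Omega\subset\V$.

\begin{lemma}\label{l:B}
Suppose (B). Then $\mu$ is absolutely continuous, and the following holds for almost every sequence of windows.
\begin{enumerate}
\item For every bounded Borel function $\phi$, $\int\phi\eta_m\to\int\phi\dd\mu$ as $\min(n,m)\to\infty$.
\item For $\Omega\Subset\V$, $\max_{m\le M}|\hat v_m(\Omega)/D_m-\int_\Omega f\eta_m|\to0$ in conditional probability.
\end{enumerate}
\end{lemma}

\begin{proof}
A compact subset of $\V$ is covered by finitely many arcs $J$ with $\Pb(J\subset W)>0$. By the law of large numbers, $w$ is eventually bounded below on it by a positive constant. A countable exhaustion of $\V$ makes this true for all compact subsets at once. Given $\Omega\Subset\V$, apply Lemma~\ref{l:arc} to arcs of a small fixed length centred in $\Omega$. For all large $n$ and all $m$, this gives
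\begin{equation}\label{local}
\eta_m\le K_m/D_m\le C_\Omega\quad\text{on }\Omega .
\end{equation}
Hoeffding's inequality and a union bound over $m\le n$ now prove (2).

By (B) and dominated convergence, the normalized restriction of $\mu$ to a large compact subset of $\V$ has energy at most $I(\mu)+\delta$. Convolve it with the uniform law on a short arc. By \eqref{energy} the energy does not increase. We obtain a bounded density $\varrho$ with compact support in $\V$, so $\varrho\le Cw$ eventually. Lemma~\ref{l:weak} then proves (1) for continuous $\phi$.

It follows from \eqref{local} that $\mu$ has a density at most $C_\Omega$ on $\Omega$. By (B), $\mu$ is absolutely continuous. Now let $\phi$ be Borel with $|\phi|\le1$. Choose $\Omega\Subset\V$ with $\mu(\Omega^c)<\varepsilon$. As $\Omega^c$ is closed, $\int_{\Omega^c}\eta_m<\varepsilon$ eventually. Choose a continuous $\phi'$ with $|\phi'|\le1$ and $\|\phi-\phi'\|_1\le\varepsilon/C_\Omega$. Replacing $\phi$ by $\phi'$ changes each side of (1) by at most $3\varepsilon$.
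\end{proof}

\begin{lemma}\label{l:fejer}
If $w\ge\sigma_0/2$, then for $m\ge1$, with $C=C(\sigma_0,F)$,
\[
\Big\|K_mw-\frac{D_m}{2\pi}\Big\|_1\le C\log D_m,\qquad
\Big|\E_WT_m-\frac{D_m}{2\pi}\Big|\le C\log D_m .
\]
\end{lemma}

\begin{proof}
As in the M\'at\'e--Nevai bound (see Simon (2009), Section 3), test the supremum defining $K_m(x)$ on the Dirichlet kernel centred at $x$. This gives $K_m\ge D_m/(2\pi\,\Phi*w)$, where $\Phi$ is the Fej\'er probability density of degree $2m$. The functions $K_mw$ and $D_m/(2\pi)$ have the same integral, so
\[
\Big\|K_mw-\frac{D_m}{2\pi}\Big\|_1=2\int\Big(\frac{D_m}{2\pi}-K_mw\Big)_+
\le\frac{2D_m}{\pi\sigma_0}\|\Phi*w-w\|_1 .
\]
Since $w$ is an average of indicators of arcs, $\|w(\cdot-y)-w\|_1\le2|y|$. Moreover $\int_{-\pi}^\pi|y|\Phi(y)\dd y\le C(\log D_m)/D_m$. This proves the first bound. The second follows from $\E_WT_m=\int fK_mw-n^{-1}\sum_i|P_ma_i|^2$, from \eqref{basic} and from $\int f=1$.
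\end{proof}

\subsection{Proof of Theorem~\ref{t:min}}\label{p:min}

Fix $u\in(0,1]$ and let $m=\lfloor uM\rfloor$. For $\Omega\Subset\V$, Lemma~\ref{l:B} gives $\hat v_m(\Omega)/D_m\to\int_\Omega f\dd\mu$ in probability. It also gives $\E_W\hat v_m(\Omega^c)/D_m\to\int_{\Omega^c}f\dd\mu$ a.s., and by (B) this limit can be made arbitrarily small. Thus $\hat v_m/D_m\to\kappa_*$ in probability, and $T_m/D_m\to\kappa_*$ by \eqref{e:T}. As $T_m$ is monotone in $m$, a finite grid of values of $u$ yields
\[
\max_{m\le M}|T_m-\kappa_*D_m|=o_P(n).
\]

If $\kappa<\kappa_*$, then \eqref{crit} and \eqref{e:N2} give
\[
\mathrm{cr}(m)-\mathrm{cr}(M)\ge(\kappa_*-\kappa)(D_M-D_m)-o_P(n).
\]
Hence $\hat m(\kappa)/M\to1$, and $\ell_{\hat m(\kappa)}\ge T_{\hat m(\kappa)}/n=\kappa_*+o_P(1)$.

If $\kappa>\kappa_*$, the same bounds give $\mathrm{cr}(m)\ge(\kappa-\kappa_*)D_m-o_P(n)$. For $m_0=\lfloor\sqrt n\rfloor$ we have $B_{m_0}\le n\|f-f_{m_0}\|_2^2=o(n)$, so $\mathrm{cr}(m_0)=o_P(n)$. Hence $\hat m(\kappa)/M\to0$.

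The limit of $\hat\kappa$ follows from the monotonicity of $\hat m(\cdot)$.\qed

\subsection{Proof of Proposition~\ref{t:counter}}\label{p:counter}

Since $f$ is constant, $B_m=N_m=0$. Comparing $\mathrm{cr}(m)$ with $\mathrm{cr}(1)$ for $m>M/2$ gives $\hat\kappa\le T_M/(M-2)$.

Call a censoring law \emph{small} if it is carried by finitely many arcs whose union $E_0$ has length less than $\pi/50$. A small law $Q$ satisfies (B), so $\hat\kappa\to1/(2\pi)$ under $Q$.

Fix such a $Q$ and $p\in(0,1)$. Let $Q'_n$ be uniform on $q=\lfloor\sqrt n\rfloor$ equally spaced arcs of length $n^{-2}$. Consider a sample of size $n$ from $(1-p)Q+pQ'_n$, which is small for large $n$. With probability tending to one, all $q$ new arcs occur as windows. On this event the uniform density $\varrho$ on their union satisfies $\varrho\le n^3w$. The $k$-th Fourier coefficient of $\varrho$ vanishes unless $q$ divides $k$, and has modulus at most $\min(1,2n^2/k)$. So $I(\varrho)=O(q^{-1}\log n)\to0$.

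Lemma~\ref{l:weak} with $E=\cercle$ now gives $\int_{E_0}\eta_M\le1/100+o(1)$, uniformly on this event. Except with probability at most $1/n$, every observation whose window is drawn from $Q'_n$ is censored, and then $\hat v_M=\hat v_M(E_0)$. By Markov's inequality, $\hat v_M\le D_M/(10\pi)$ with probability at least $0.95-o(1)$. By \eqref{e:T}, $\Pb(\hat\kappa<\frac1{4\pi})\ge0.9$ for large $n$.

We now alternate the two situations, starting from a small law $Q_0$ and $n_0=4$. Given $Q_{k-1}$, choose a sample size $n_k'>n_{k-1}$ at which $\Pb(\hat\kappa>\frac1{3\pi})\ge0.9$. Put $p_k=2^{-k}/(10n_k')$. Choose $n_k>n_k'$ such that $Q_k=(1-p_k)Q_{k-1}+p_kQ'_{n_k}$ is small and gives $\Pb(\hat\kappa<\frac1{4\pi})\ge0.9$ at sample size $n_k$.

The laws $Q_k$ converge in total variation to a law $Q_\infty$, whose distance to $Q_{k-1}$ is at most $1/(10n_k')$. Replacing the censoring law by $Q_\infty$ therefore changes each of the above probabilities by at most $0.1$.\qed

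\subsection{Proof of Theorem~\ref{t:opt}}\label{p:opt}

We first show that for every $\varepsilon>0$,
\begin{equation}\label{unif}
|\hat v_m-\kappa_*D_m|\le4\varepsilon D_m+O_P(1).
\end{equation}
Fix $\delta>0$. By Lemma~\ref{l:arc}, for $\Omega\Subset\V$,
\[
\E\sup_m\frac{\hat v_m(\Omega^c)}{D_m}\le\E\int_{\V\setminus\Omega}f\sup_m\eta_m
\le C_0F\int_{\V\setminus\Omega}h .
\]
By (B) and (C), we can choose $\Omega$ so that this is at most $\varepsilon\delta$ and $F\mu(\Omega^c)\le\varepsilon$. By Lemma~\ref{l:B}(1), there is an a.s.\ finite $m_0$ such that $|\int_\Omega f\eta_m-\int_\Omega f\dd\mu|\le\varepsilon$ whenever $n,m\ge m_0$. With Lemma~\ref{l:B}(2) and Markov's inequality, we get
\[
|\hat v_m-\kappa_*D_m|\le4\varepsilon D_m\qquad(m_0\le m\le M)
\]
with probability at least $1-\delta-o(1)$. For $m<m_0$, use $\hat v_m\le\hat v_{m_0}$. As $\delta$ is arbitrary, this proves \eqref{unif}.

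Combining \eqref{unif}, \eqref{e:T} and \eqref{e:N1}, we obtain for every $\varepsilon>0$
\begin{equation}\label{expand}
|\mathrm{cr}(m)-B_m-\theta\kappa_*D_m|+|n\ell_m-B_m-\kappa_*D_m|\le\varepsilon(B_m+D_m)+O_P(1).
\end{equation}
The ratio of $B_m+\theta\kappa_*D_m$ to $B_m+\kappa_*D_m$ lies between $\min(1,\theta)$ and $\max(1,\theta)$. The oracle inequality now follows from $\mathrm{cr}(\hat m(\kappa_n))\le\mathrm{cr}(m)$.

For the last claim we use the following inequality of Conanec (2025), restated as Lemma 6.2 in CLP:
\begin{equation}\label{dkw}
\Pb(\|w-\sigma\|_\infty\ge y)\le6e^{-2ny^2/9}\qquad(y>0).
\end{equation}
Under (A) it gives $B_m=(1+o_P(1))\,n\inf_{t\in S_m}\|f-t\|_{2,\sigma}^2$. By \eqref{expand}, the minima of $\mathrm{cr}(m)$ and $n\ell_m$ are of order $n^{1/(2\beta+1)}$, and their minimizers tend to infinity. Write $m=xn^{1/(2\beta+1)}$. After division by $n^{1/(2\beta+1)}$, the two quantities are equivalent to
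\[
cx^{-2\beta}+2\theta\kappa_*x\qquad\text{and}\qquad cx^{-2\beta}+2\kappa_*x,
\]
uniformly as $m\to\infty$. The first has the unique minimizer $x_\theta=(\beta c/(\theta\kappa_*))^{1/(2\beta+1)}$. The ratio of the values of the second at $x_\theta$ and at $x_1$ is \eqref{ratio}.\qed

\subsection{Proof of Theorem~\ref{t:A}}\label{p:A}

Let $0<\varepsilon\le1/2$ and $\Xi=\{\|w-\sigma\|_\infty\le\varepsilon\sigma_0\}$. The losses of the truncated estimators are at most $2n^2+2F$, and $R_m\le F+1$. By \eqref{dkw}, the complement of $\Xi$ therefore contributes at most $C/n$ to either inequality. For the same reason we may assume $n\ge2/(\pi\sigma_0^2)$.

On $\Xi$ we have $(1-\varepsilon)\sigma\le w\le(1+\varepsilon)\sigma$. The truncation is inactive there, because
\[
\|\mathring f_m\|_2^2\le\frac2{\sigma_0}\|\mathring f_m\|_{n,\sigma}^2
\le\frac2{\sigma_0}\|K_m\|_\infty\le\frac{2n}{\pi\sigma_0^2}\le n^2 .
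\]
Put $r_m=B_m+D_m/(2\pi)$, so that $|r_m-nR_m|\le\varepsilon nR_m$ on $\Xi$. By \eqref{e:four}, Lemma~\ref{l:chain} applies with $p=4$, to $\bar T_m$ with $g_m=CD_m$ and to $N_m$ with $g_m=C(B_m-B_M)$. Together with Lemma~\ref{l:fejer}, it gives on $\Xi$
\[
\Big|T_m-\frac{D_m}{2\pi}\Big|+2|N_m|\le\Gamma r_m^{3/4}\quad(1\le m\le M),\qquad \E_W\Gamma^4\le C .
\]
For $\kappa=1/\pi$, \eqref{young} shows that both $\mathrm{cr}(m)$ and $n\ell_m$ are within $\varepsilon r_m+\varepsilon^{-3}\Gamma^4$ of $r_m$. Hence, for every $m$,
\[
n\ell_{\hat m}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}r_m+7\varepsilon^{-3}\Gamma^4,\qquad
n\ell_m\ge(1-\varepsilon)r_m-\varepsilon^{-3}\Gamma^4 .
\]
It remains to compare the weights $w$ and $\sigma$, take expectations and rescale $\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{t:crit}}\label{p:crit}

By \eqref{dkw} and the law of large numbers, almost every sequence of windows satisfies $\|w-\sigma\|_\infty\to0$ and
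\[
\frac1n\sum_i\E_We_i^2\to s^2,\qquad\text{where}\quad
e_i=\frac{\Delta_i}{w(X_i)}-\int_{W_i}\frac fw .
\]
We fix such a sequence and take $n$ so large that $w\ge\sigma_0/2$. Write $D=D_M$. Let $\mathbb T_n$ interpolate linearly the values $\bar T_m/\sqrt D$ at the points $m/M$, $0\le m\le M$. We claim that, in distribution in $C[0,1]$,
\begin{equation}\label{fclt}
\mathbb T_n(u)\longrightarrow\frac{\|f\|_2}{\sqrt\pi}\big(\mathbb B(u)+\gamma\mathcal Nu\big).
\end{equation}
Tightness follows from \eqref{e:four} and Kolmogorov's criterion. For the finite-dimensional laws we use the martingale method of Hall (1984). Fix finitely many $\alpha_l\in\mathbb R$ and $u_l\in(0,1]$. Put $m_l=\lfloor u_lM\rfloor$ and $A=\sum_l\alpha_lP_{m_l}$, so that $\|A\|_{op}\le C$.

\smallskip
\emph{1/ Reduction to a martingale.} We have
\[
|P_mZ_i|^2=\Delta_iK_m(X_i)-2\langle P_ma_i,Z_i\rangle-|P_ma_i|^2 .
\]
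By Lemmas~\ref{l:four} and~\ref{l:fejer} and by \eqref{basic},
\[
\Var_W\Big(T_m^d-\frac{D_m}{2\pi n}\sum_ie_i\Big)
\le\frac Cn\int\Big(K_m-\frac{D_m}{2\pi w}\Big)^2w+\frac C{n^2}\sum_i|a_i|^2\le C\log D .
\]
Therefore $\sum_l\alpha_l\bar T_{m_l}=\sum_k\delta_k+o_P(\sqrt D)$, with martingale differences
\[
\delta_k=y_k+\frac2n\langle Z_k,A\bar Z_{k-1}\rangle,\qquad
y_k=\frac{\tr A}{2\pi n}e_k,\qquad |y_k|\le\frac{CD}n .
\]

\emph{2/ Asymptotic normality.} Condition on $Z_k$ and use \eqref{e:four} with $b=AZ_k$. This gives $\sum_k\E_W\delta_k^4\le CD^2/n=o(D^2)$. Next,
\[
\E_{k-1}\delta_k^2=\E_Wy_k^2+\frac4n\langle\E_W(y_kZ_k),A\bar Z_{k-1}\rangle
+\frac4{n^2}\langle\bar Z_{k-1},A\Sigma_kA\bar Z_{k-1}\rangle .
\]
Since $\|\Sigma_k\|_{op}\le C$, we have $|\E_W(y_kZ_k)|\le CD/n$. So the sum over $k$ of the middle terms has $\mathbb L^2$-norm $O(D/\sqrt n)$. For a symmetric matrix $G$ with $\|G\|_{op}\le C$,
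\[
\Var_W\langle\bar Z_k,G\bar Z_k\rangle
\le\sum_{i\le k}\E_W\langle Z_i,GZ_i\rangle^2+2\sum_{i\ne j\le k}\tr(G\Sigma_iG\Sigma_j)\le Cn^2D .
\]
So the sum of the last terms has standard deviation $O(\sqrt D)$. Hence $\sum_k\E_{k-1}\delta_k^2=\sum_k\E_W\delta_k^2+o_P(D)$.

The martingale central limit theorem (Hall \& Heyde (1980), Corollary 3.1) now shows that $D^{-1/2}\sum_k\delta_k$ is asymptotically centred normal, provided that its variance converges.

\smallskip
\emph{3/ The variance.} Let $H=(\int\psi_j\psi_kfw)_{j,k\le D}$. Then $H-\Sigma$ is positive semidefinite, with trace at most $F$ by \eqref{basic}. Thus
\[
\sum_k\E_W\delta_k^2=\sum_k\E_Wy_k^2+\frac2{n^2}\sum_{i\ne j}\tr(A\Sigma_iA\Sigma_j)
=\sum_k\E_Wy_k^2+2\tr\big((AH)^2\big)+O(1).
\]
The first term, divided by $D$, tends to $\tau s^2(\sum_l\alpha_lu_l)^2/(4\pi^2)$.

For the second, view $f$ as a multiplication operator on $\mathbb L^2(w)$. For $m\le m'$, in Hilbert--Schmidt norm,
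\[
\tr(P_mHP_{m'}H)=\|f\Pi_m\|_{HS}^2-\|(\mathrm{Id}-\Pi_{m'})f\Pi_m\|_{HS}^2 .
\]
By Lemma~\ref{l:fejer}, $\|f\Pi_m\|_{HS}^2=\int f^2K_mw=D_m\|f\|_2^2/(2\pi)+O(\log D)$. For fixed $k\le m$, multiplication by $f_k$ maps $S_{m-k}$ into $S_m$, so
\[
\|(\mathrm{Id}-\Pi_{m'})f\Pi_m\|_{HS}\le\sqrt{2k}\,\|f_k\|_\infty+C\sqrt D\,\|f-f_k\|_2 .
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that this norm is $o(\sqrt D)$. Consequently
\[
\frac2D\tr\big((AH)^2\big)\to\frac{\|f\|_2^2}{\pi}\sum_{l,l'}\alpha_l\alpha_{l'}\min(u_l,u_{l'}).
\]
This proves \eqref{fclt}.

\smallskip
\emph{4/ The selected dimension.} Put $\mathbb G_n(u)=\mathbb T_n(u)-\lambda u\|f\|_2/\sqrt\pi$. By \eqref{crit} and Lemma~\ref{l:fejer},
\[
-\frac{\mathrm{cr}(m)}{\sqrt D}=\mathbb G_n(m/M)-\frac{B_m+2N_m}{\sqrt D}+o(1).
\]
By \eqref{e:N2}, $B_m+2N_m$ lies between $-o_P(\sqrt D)$ and $2B_m+o_P(\sqrt D)$. For each $u>0$, the bias condition gives $B_m=o(\sqrt D)$ uniformly in $m\ge uM$. Letting $u\to0$ and using tightness,
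\[
\mathbb G_n\big(\hat m(\kappa_n)/M\big)\ge\max_{[0,1]}\mathbb G_n-o_P(1).
\]
Given $\mathcal N$, the limit of $\mathbb G_n$ is a multiple of a Brownian motion with drift. It therefore has a.s.\ a unique maximizer on $[0,1]$. Near-maximizers of $\mathbb G_n$ then converge in distribution to this maximizer (van der Vaart \& Wellner (1996), Theorem 3.2.2). The limit does not depend on the windows, so the convergence also holds unconditionally.\qed

\section*{Bibliography}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arlot, S. (2010). Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141.

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. \emph{J. Soc. Fr. Stat.} 160(3).

Arlot, S. \& Massart, P. (2009). Data-driven calibration of penalties for least-squares regression. \emph{J. Mach. Learn. Res.} 10.

Ben Arous, G. \& Guionnet, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108.

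Birg\'e, L. \& Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138.

Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

Conanec, N., Lacour, C. \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14.

Hall, P. \& Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Jammalamadaka, S. R. \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.} 6.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91.

Lerasle, M. (2012). Optimal model selection in density estimation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

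M\'at\'e, A., Nevai, P. \& Totik, V. (1991). Szeg\H o's extremum problem on the unit circle. \emph{Ann. of Math.} 134.

Navarro, F. \& Saumard, A. (2017). Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. \emph{ESAIM Probab. Stat.} 21.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Reynaud-Bouret, P. (2006). Penalized projection estimators of the Aalen multiplicative intensity. \emph{Bernoulli} 12.

Simon, B. (2009). Weak convergence of CD kernels and applications. \emph{Duke Math. J.} 146.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials} (4th ed.). American Mathematical Society.

Totik, V. (2000). Asymptotics for Christoffel functions for general measures on the real line. \emph{J. Anal. Math.} 81.

van der Vaart, A. W. \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

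Woodroofe, M. (1982). On model selection and the arc sine laws. \emph{Ann. Statist.} 10.
\par}

\end{document}
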